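# A zero-one law for one-shot identification with an unrestricted dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must the candidate terms be known before a differential equation can be recovered from one experiment? Boullé, Halikias, Otto, and Townsend proved a zero-one law for well-posed analytic systems with a finite dictionary. We prove a zero-one law for forced differential equations whose dictionary contains *all* analytic differential operators, of all orders, with no well-posedness assumption. Under any Gaussian measure on smooth inputs, the probability that one input identifies every law from each of its smooth responses is zero or one. For stationary fields, a necessary and sufficient spectral condition decides which value occurs. We also extend the finite-dictionary law in Banach spaces to Fredholm systems with nonunique solutions.

**Keywords:** system identification | zero-one law | Gaussian fields | differential transcendence | experimental design

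How much must be assumed about a physical law for one experiment to determine it? Boullé et al. [1, 2] assume that the law is a combination of finitely many known analytic terms and that it has a unique solution depending analytically on the input. They show that almost every Gaussian input then determines the coefficients, unless no input does. Both assumptions are restrictive. An unknown nonlinearity or variable coefficient need not belong to a finite list, and nonlinear boundary value problems often have several solutions.

Other guarantees for random experiments also rely on a finite-dimensional prior. Sontag [3] showed that $2N+1$ generic experiments suffice for $N$ parameters entering analytically, and Alberti et al. [4] obtained this count for analytic inverse problems. Most recently, Alberti, Sanna, and Santacesaria [5] reduced it to one experiment under an infinite-rank condition. Their result covers countable unions of finite-dimensional $C^1$ families with a single-valued forward map.

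Less is known for the class of all analytic laws. Scholl et al. [6] showed that a given solution determines its equation precisely when it satisfies no additional relation. Their Jacobian test for this property requires that the law have no more arguments than there are independent variables. Sontag and Wang [7] constructed smooth inputs that are universal for the observability of all analytic control systems, and Le Gal [8] proved strong transcendence properties of Baire-generic smooth functions. Here we determine exactly which inputs identify forced analytic differential equations, and exactly which stationary Gaussian fields produce such inputs.

## Results

Let $\Omega\subset\mathbb R^d$ be open, with time allowed among the coordinates, and let $\mathcal F=C^\infty(\Omega;\mathbb R^m)$. The $k$-jet of $w\in\mathcal F$ is
$$
j^kw(x)=\big(x,(\partial^\alpha w(x))_{|\alpha|\le k}\big)\in J^k=\mathbb R^d\times\mathbb R^{m\nu_k},\qquad \nu_k=\binom{k+d}{d}.
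$$
An *analytic operator* is a real-analytic map $Q$ on a connected open subset of some $J^k$. It acts by $Q(w)=Q\circ j^kw$. We consider the system
$$
\mathcal L(u)=f\quad\text{in }\Omega, \tag{1}
$$
where the *law* $\mathcal L$ is any $\mathbb R^m$-valued analytic operator. A *response* is any $u\in\mathcal F$ satisfying Eq. (1). No boundary condition is imposed, and there may be many responses or none.

A response $u$ *identifies* $\mathcal L$ if, for each ball $B\subset\Omega$, every law $\widetilde{\mathcal L}$ of any order with $\widetilde{\mathcal L}(u)=f$ on $B$ coincides with $\mathcal L$ near the jets of $u$ over $B$. For laws defined on the whole jet space, this gives $\widetilde{\mathcal L}=\mathcal L$. The degenerate set is
$$
\mathcal F_{\rm deg}=\{f\in\mathcal F\mid \text{some law has a response to } f \text{ that does not identify it}\}.
$$

For a Gaussian measure $\gamma$, the Cameron–Martin space $H_\gamma$ consists of those $h$ for which $|\ell(h)|^2\le C^2\operatorname{Var}_\gamma\ell$ for all continuous linear functionals $\ell$. The least such $C$ is the norm of $h$.

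**Theorem 1 (Zero-one law for an unrestricted dictionary).** *The set $\mathcal F_{\rm deg}$ is Borel. Every Gaussian measure $\gamma$ on $\mathcal F$, degenerate or not, satisfies one of two alternatives:*

*i) $\gamma(\mathcal F_{\rm deg})=0$.*

*ii) $\gamma(\mathcal F_{\rm deg})=1$ and $H_\gamma\subset\mathcal F_{\rm deg}$.*

One good input in $H_\gamma$ therefore makes almost every sample good. A single null set accounts for all laws, all responses, and all observation windows. For stationary fields, the alternative can be read off from the covariance.

**Theorem 2 (Spectral criterion).** *Let $f\sim\gamma$ be a centered stationary Gaussian field on $\Omega=\mathbb R^d$ with smooth paths and matrix spectral measure $\mu$, so that $\mathbb E f(x)f(x')^\top=\int e^{i(x-x')\cdot\xi}\,d\mu(\xi)$. Alternative i) holds if and only if*
$$
\int e^{\varepsilon|\xi|}\,p(\xi)\,d\mu(\xi)\,p(\xi)^*=\infty \tag{2}
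$$
*for every $\varepsilon>0$ and every nonzero row $p$ of $m$ complex polynomials. Otherwise, there is a deterministic nonzero scalar-valued linear differential operator $A$ with constant coefficients such that $Af$ is almost surely analytic on $\mathbb R^d$.*

The determinant argument of [1, 2] does not extend to infinitely many terms, and its conclusion can fail there. For example, take $f\in\mathbb R$ and the terms $e_{j-1}-fe_j\in\ell^2$, $j\ge1$, with $e_0=0$. They admit a nontrivial relation with square-summable coefficients exactly when $|f|<1$.

We rely on two structural lemmas instead. A *relation* for $w$ on a ball $B$ is a nonzero scalar analytic operator $Q$ with $Q(w)=0$ on $B$. We call $w$ *free* if it has no relation on any ball. The prolongation $\mathcal L^{(s)}$ of a law of order $k$ is the analytic map $j^{k+s}w(x)\mapsto j^s(\mathcal L(w))(x)$. A law is *unconstrained* if each prolongation is a submersion somewhere. This holds for every scalar law that depends on $u$, and for every evolution law $\partial_tu-\mathcal N(u)$ in which $\mathcal N$ contains no time derivatives.

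**Lemma 1 (Degenerate inputs).** *An input lies in $\mathcal F_{\rm deg}$ if and only if it is not free. If $f\in\mathcal F_{\rm deg}$ and $\mathcal L$ is unconstrained, then no response to $f$ identifies $\mathcal L$.*

**Lemma 2 (Lines of inputs).** *For $f,h\in\mathcal F$, either $f+th$ is free for all but countably many $t\in\mathbb R$, or no linear combination of $f$ and $h$ is free.*

Lemma 1 removes the unknown law from the problem and shows that alternative ii) means failure for every unconstrained law. Lemma 2 implies that resampling one Gaussian coordinate almost surely leaves the outcome unchanged, which gives Theorem 1. For Theorem 2, we use Eq. (2) to construct a free lacunary series inside $H_\gamma$.

Well-posedness can also be relaxed in the abstract setting of [1]. Let $U,F,V$ be Banach spaces with $F$ separable, let $\mathcal D_0,\dots,\mathcal D_N:U\times F\to V$ be analytic, and set
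$$
\mathcal M=\Big\{(u,f)\ \Big|\ \sum_{j=1}^Nc_j^*\mathcal D_j(u,f)=\mathcal D_0(u,f)\Big\}.
$$
A pair in $\mathcal M$ is *degenerate* if $\mathcal D_1,\dots,\mathcal D_N$ take linearly dependent values there. A set is *thin* if countably many embedded analytic hypersurfaces cover it.

**Theorem 3 (Finite dictionaries with nonunique solutions).** *Suppose that $\mathcal M$ is a connected, second countable analytic submanifold and that the projection $\mathcal M\to F$ is Fredholm of index zero. Unless every pair in $\mathcal M$ is degenerate, the inputs belonging to at least one degenerate pair form a thin set. This set is null for every nondegenerate Gaussian measure on $F$.*

Taking $\mathcal M$ to be the graph of an analytic solution map recovers the zero-one law of [1], with thinness in place of the slice-null property and without a Schauder basis. For differential dictionaries, the Fredholm hypothesis is also unnecessary.

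**Proposition 1 (Countable differential dictionaries).** *Let $\mathcal D_1,\mathcal D_2,\dots$ be linearly independent laws, each defined on a whole jet space. Let $f\in\mathcal F$ be Gaussian, with $\operatorname{Var}\int\varphi\cdot f>0$ for every nonzero test function $\varphi$. Almost surely, for every finite combination $\mathcal L=\sum c_j\mathcal D_j$ and every response $u$, the functions $\mathcal D_j(u)$ are linearly independent on every ball.*

## Discussion

For a scalar isotropic field, the spherical mean of $|p|^2$ is a nonzero polynomial in the radius. Hence Eq. (2) says that $\mu$ has no exponential moment. The spectral density $e^{-|\xi|^\beta}$ thus gives a sharp transition: identification has probability one for $0<\beta<1$ and probability zero for $\beta\ge1$. The squared-exponential kernel used in [1] has $\beta=2$. It succeeds for each countable dictionary fixed in advance, by Proposition 1, but fails for the unrestricted one.

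Nonanalytic samples are not enough in general, since $g_1(x_1)+g_2(x_2)$ is annihilated by $\partial_1\partial_2$. On the other hand, one nonanalytic direction can suffice. Let $\mu=\mu_1\otimes\mu'$, where $\mu_1$ has no exponential moment and $\mu'$ is Gaussian with a density. Then $\int|p|^2d\mu'$ is a nonzero polynomial in $\xi_1$, so Eq. (2) holds. When Eq. (2) fails, the ambiguity is global: with the analytic function $a=Af$, the law $w\mapsto\mathcal L(w)+(A\mathcal L(w)-a)e_1$ fits the data on all of $\mathbb R^d$.

Theorem 3 covers $\mathcal L(u)=f$ whenever $U$ is separable and $\mathcal L'(u)$ is always Fredholm of index zero, because $\mathcal M$ is then a graph over $U$. An example is the Allen–Cahn operator of [1],
$$
\mathcal L(u)=\tfrac14\Delta u-5u-u^3+u^5,\qquad u\in H^2\cap H^1_0\big((0,1)^2\big).
$$
The mountain pass theorem [9] gives a nonzero solution of $\mathcal L(u)=0$, so the uniqueness hypothesis of [1, 2] fails here. However, $\mathcal L'(u)$ is a compact perturbation of an isomorphism onto $L^2$. The distinct dictionary terms are independent at any $u$ that agrees with a free function on a ball. Consequently, for almost every Gaussian forcing, every solution determines the coefficients.

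Theorem 3 fails without connectedness or with positive index. Take $N=1$, $c_1^*=1$, and $F=V=\mathbb R$. For $\mathcal D_1=u^2+f^2-1$ and $\mathcal D_0=(u-1)\mathcal D_1$, the manifold $\mathcal M$ has two components and the degenerate inputs form $[-1,1]$. For $U=\mathbb R^2$, $\mathcal D_1=u_2$, and $\mathcal D_0=u_2+f-u_1^2+u_2^2$, the index is one and they form $[0,\infty)$.

These results concern uniqueness from exact data and give no stability estimate. Theorems 1 and 2 also require smooth responses, a forcing in every equation, and observation of all components on some open set. Weak solutions and partial forcing remain to be treated.

## Materials and Methods

Complete proofs follow in the Supporting Information. We use two standard facts about a Gaussian measure $\gamma$ on a separable Fréchet space [10, Thms. 3.5.1 and 3.6.1]. First, for any orthonormal basis $(h_j)$ of $H_\gamma$, it is the law of an almost surely convergent series
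$$
f=f_0+\sum_j\zeta_jh_j,\qquad \zeta_j\sim N(0,1)\text{ independent}. \tag{3}
$$
Second, $H_\gamma$ is dense when $\gamma$ is nondegenerate.

Several ingredients are adapted from earlier work. The reduction of identifiability to the absence of relations is from [6]. The jet count in Lemma 1 is an analytic version of the dimension count of differential algebra [11]. The use of gaps to exclude differential equations is classical [12], as is the passage from Eq. (3) to zero-one laws [10]. Lemma S1 combines the usual covering of analytic zero sets [13] with Smale's local form of a Fredholm map [14]. Gaussian nullity of analytic zero sets is due to Bogachev and Malofeev (see [2]), and the determinant in the proof of Theorem 3 is that of [1, 2].

# Supporting Information Text

## 1. Thin sets

All manifolds are analytic, second countable, and modeled on Banach spaces. Second countability allows us to argue locally.

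**Lemma S1.** *Let $Y$ be a manifold and $Z$ a separable Banach space.*

*(a) If an analytic function on $Y$ vanishes on no nonempty open set, its zero set is thin.*

*(b) If $\pi:Y\to Z$ is analytic and its derivative is everywhere Fredholm and nowhere surjective, then $\pi(Y)$ is thin.*

*(c) Let $\dim Y<\infty$, and let $w:B\to Y$ be continuous on a ball, with thin image. Then $w$ maps some smaller ball into a connected hypersurface, which lies in the zero set of a nonzero analytic function on a connected open set.*

*(d) Thin subsets of $Z$ are null for every nondegenerate Gaussian measure.*

*Proof.* (a) Work in a chart and fix a countable dense set of directions. At each zero, some mixed derivative along these directions is nonzero. Choosing one of least order places the point in a hypersurface $\{\psi=0,\ D\psi\ne0\}$, where $\psi$ is one of countably many derivatives of the function.

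(b) By the inverse function theorem, locally
$$
\pi(x,y)=(x,g(x,y))\in X\times\mathbb R^b,\qquad (x,y)\in X\times\mathbb R^a,
$$
where $X$ is a Banach space and $b\ge1$. We induct on $a$, for all $X$ and $b$ at once. If $a=0$, the image is a graph and is thin. Otherwise, work on a product of balls centered at $(x_0,y_0)$ and distinguish three kinds of points.

- All $y$-derivatives of $g$ of positive order vanish at the point. Then $g(x,\cdot)$ is constant, and the image point lies on the graph of $g(\cdot,y_0)$.
- Some $\partial g_j/\partial y_l$ is nonzero. Near the point, use $g_j$ as a coordinate in place of $y_l$ and append it to $x$. This replaces $a$ by $a-1$.
- Every remaining point lies in one of the sets $\{\partial_y^\beta g_j=0,\ \partial_{y_l}\partial_y^\beta g_j\neq0\}$. On such a set, $y_l$ is locally an analytic function of the other variables. The restriction of $\pi$ has the same form with $a-1$ in place of $a$, and its derivative is still nowhere surjective.

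The induction hypothesis handles the last two cases.

(c) Cover $w(B)$ by countably many compact pieces of hypersurfaces, each small enough to have the stated properties. By Baire's theorem, one of their closed preimages contains a ball.

(d) Choose $(h_j)$ in $H_\gamma$ dense in $Z$. A thin set is covered by countably many Borel sets of the form $\{\psi=0,\ D\psi\,h_j\ne0\}$, with $\psi$ analytic on an open set. Each meets every line parallel to $h_j$ in a countable set. Apply Eq. (3) with first basis vector parallel to $h_j$, and then Fubini's theorem. ∎

## 2. Degenerate inputs

Write $(x,y)$ for the coordinates of $J^k$, with $y=(y_{l,\alpha})$. The total derivative $D^\kappa R$ of an operator $R$ is defined by $(D^\kappa R)(w)=\partial^\kappa(R(w))$.

**Lemma S2.** *Let $Q$ be a relation on $J^k$ for $u$ on $B$. There are a derivative $R=\partial_y^\beta Q$ and a ball $B'\subset B$ such that $R(u)=0$ on $B'$ and the following holds. For all $s\ge0$ and $x\in B'$, the $\nu_s$ functions $D^\kappa R$, $|\kappa|\le s$, have linearly independent $y$-differentials at $j^{k+s}u(x)$.*

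*Proof.* If all $(\partial_y^\beta Q)(u)$ vanished on $B$, Taylor expansion in $y$ would make $Q$ vanish on an open set. Take a derivative of least order that does not vanish identically along $u$, and remove one differentiation. This gives $R$ such that $R(u)=0$ and the functions $a_{l,\alpha}=(\partial R/\partial y_{l,\alpha})(u)$ are not all identically zero on $B$.

Order the pairs $(l,\alpha)$ by $|\alpha|$, then lexicographically by $\alpha$, then by $l$. Let $(l_*,\alpha_*)$ be the highest pair with $a_{l_*,\alpha_*}\not\equiv0$, and choose $B'$ on which this function has no zero. The $y$-differential of $D^\kappa R$ sends the jet of $w$ to
$$
\partial^\kappa\Big(\sum_{l,\alpha}a_{l,\alpha}\partial^\alpha w_l\Big)(x).
$$
Its highest term is $a_{l_*,\alpha_*}(x)\,\partial^{\alpha_*+\kappa}w_{l_*}(x)$. Distinct $\kappa$ give distinct highest variables, which proves independence. ∎

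The same triangular argument, applied to $\mathcal L$ along a function where $\partial_y\mathcal L\ne0$, shows that scalar laws depending on $u$ are unconstrained. For evolution laws, order the variables by their number of time derivatives first.

**Proof of Lemma 1.** A response $u$ identifies $\mathcal L$ exactly when $u$ is free. Indeed, if $\widetilde{\mathcal L}$ is a different law fitting the data on $B$, then some component of $\widetilde{\mathcal L}-\mathcal L$ is a relation. Conversely, a relation $Q$ yields the competing law $\mathcal L+Qe_1$. In both cases we restrict to the connected component of the common domain that contains the jets over $B$.

*A relation for $u$ gives a relation for $f$.* Let $k\ge1$ bound the orders of the relation and of $\mathcal L$, and put $s=(m+1)kd$. Then
$$
\frac{\nu_{k+s}}{\nu_s}=\prod_{j=1}^d\Big(1+\frac{k}{s+j}\Big)<e^{1/(m+1)}<1+\frac1m .
$$
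By Lemma S2, the equations $D^\kappa R=0$, $|\kappa|\le s$, define a manifold $Y$ in the domain of $\mathcal L^{(s)}$ that contains $j^{k+s}u(B')$ for some ball $B'$. Its dimension is
$$
d+m\nu_{k+s}-\nu_s<d+m\nu_s=\dim J^s. \tag{4}
$$
Thus $j^sf(B')\subset\mathcal L^{(s)}(Y)$ is thin by Lemma S1(b), and $f$ has a relation by Lemma S1(c). It follows that free inputs are not degenerate.

*For an unconstrained law, a relation for $f$ gives a relation for $u$.* Let $Q$ be a relation on $J^s$ for $f$ on $B$. The analytic map $\mathcal L^{(s)}$ has connected domain and is a submersion somewhere, hence on a dense open set. Therefore $Q\circ\mathcal L^{(s)}$ vanishes on no nonempty open set. On the component of its domain containing $j^{k+s}u(B)$, it is a relation for $u$.

Finally, the law $\mathcal L(u)=u$ has a response to every input, so every input that is not free is degenerate. ∎

## 3. The zero-one law

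**Proof of Lemma 2.** Suppose $f+th$ has a relation for uncountably many $t$. Then there are one rational ball $B$ and one order $s$ such that $f+th$ has a relation $Q_t$ on $J^s$, valid on $B$, for infinitely many $t$. Put
$$
z(x)=\big(x,(\partial^\alpha f(x))_{|\alpha|\le s},(\partial^\alpha h(x))_{|\alpha|\le s}\big),\qquad \pi_{a,b}(x,y,y')=(x,ay+by').
$$
Then $\pi_{a,b}\circ z=j^s(af+bh)$. Among all balls $B'\subset B$ and connected submanifolds $Y\supset z(B')$, choose a pair with $\dim Y$ minimal.

The function $Q_t\circ\pi_{1,t}$ is analytic on a neighborhood of $z(B')$ in $Y$ and vanishes on $z(B')$. It must vanish on a nonempty open subset of $Y$, since otherwise Lemma S1(a,c) would contradict minimality. Submersions are open maps and $Q_t\not\equiv0$, so $\pi_{1,t}|_Y$ is nowhere a submersion on that subset. By analyticity and connectedness, it is nowhere a submersion on $Y$.

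Fix a point of $Y$ and a basis of its tangent space. The minors of size $\dim J^s$ of the derivative of $\pi_{a,b}|_Y$, if there are any, are homogeneous polynomials in $(a,b)$. They vanish at $(1,t)$ for infinitely many $t$, so they vanish identically. Hence no $\pi_{a,b}|_Y$ is a submersion anywhere. By Lemma S1(b,c), every $af+bh$ has a relation. ∎

**Proof of Theorem 1.** Fix integers $k,n$, a closed rational ball $\overline B\subset\Omega$, and a closed rational cube $K\subset J^k$. Let $P$ be the open complex polydisc with the same center as $K$ and twice its half-width. Consider the inputs $f$ such that $j^kf(\overline B)\subset K$ and $Q(f)=0$ on $\overline B$, for some holomorphic $Q$ on $P$ that is real at real points and satisfies
$$
\sup_P|Q|\le1,\qquad \max_K|Q|\ge1/n.
$$
They form a closed set by Montel's theorem. By Lemma 1, $\mathcal F_{\rm deg}$ is the union of these countably many sets, so it is Borel.

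Write $f$ as in Eq. (3), and let $\chi$ be the indicator of $\{f\in\mathcal F_{\rm deg}\}$. When all coordinates except $\zeta_j$ are fixed, Lemma 2 shows that $\chi$ is constant outside a countable set of values of $\zeta_j$. Averaging over $\zeta_j$ therefore leaves $\chi$ unchanged almost surely. Averaging successively over $\zeta_1,\dots,\zeta_n$ shows that $\chi$ is independent of these variables for every $n$. Thus $\chi$ is almost surely constant.

If some $h\in H_\gamma$ is free, choose the first basis vector parallel to $h$. By Lemma 2, every line in that direction meets $\mathcal F_{\rm deg}$ in a countable set, so $\gamma(\mathcal F_{\rm deg})=0$. ∎

## 4. Stationary inputs

We prove Theorem 2. The measure $\tau=\operatorname{tr}\mu$ has all moments because the field is smooth. Write $d\mu=M\,d\tau$, with $M$ positive semidefinite of trace one. Let $\rho$ be the sum over $1\le l\le m$ of the images of $\tau$ under $\xi\mapsto(\xi,M(\xi)^{1/2}e_l)$. This is a finite measure on $\mathbb R^d\times\mathbb C^m=\mathbb R^q$, where $q=d+2m$, and it is carried by $\{(\xi,v):|v|\le1\}$.

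The integral in Eq. (2) equals $\int e^{\varepsilon|\xi|}|p(\xi)v|^2d\rho$. Moreover, $\operatorname{Var}\ell(f)=\int|\ell(e^{ix\cdot\xi}v)|^2d\rho$ for every continuous linear functional $\ell$. For a compact set $Z$ of positive measure, the Cauchy–Schwarz inequality then gives
$$
h_Z(x):=\frac1{\rho(Z)}\operatorname{Re}\int_Ze^{ix\cdot\xi}v\,d\rho,\qquad \|h_Z\|_{H_\gamma}\le\rho(Z)^{-1/2}. \tag{5}
$$

**A. Necessity.** Suppose the integral in Eq. (2) is finite for some $p\neq0$ and $\varepsilon>0$, and set $g=p(-i\partial)f$. Then
$$
\mathbb E|\partial^\alpha g(x)|^2\le C\,(2|\alpha|)!\,\varepsilon^{-2|\alpha|}.
$$
For every ball $B$, the sum $\sum_\alpha(\varepsilon/2)^{2|\alpha|}\|\partial^\alpha g\|^2_{L^2(B)}/(2|\alpha|)!$ therefore has finite expectation. Almost surely, $\|\partial^\alpha g\|_{L^2(B)}\le C_{f,B}(4/\varepsilon)^{|\alpha|}|\alpha|!$ for all $\alpha$, and Sobolev embedding shows that $g$ is analytic.

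Let $A$ be the real or imaginary part of $p(-i\partial)$, chosen to be nonzero. Then $a=Af$ is almost surely analytic, and $w\mapsto Aw-a$ is a relation for $f$. Hence alternative ii) holds.

From now on, assume Eq. (2). By Theorem 1, it suffices to construct one free element of $H_\gamma$.

**B. Selection of frequencies.** Consider sequences $z_j=(\xi_j,v_j)$ with $|v_j|\le1$ and $\lambda_j=|\xi_j|\to\infty$. Call positive numbers $c_j$ *slow* if $\liminf\lambda_j^{-1}\log c_j\ge0$. Call $(z_j)$ *admissible* if, for some slow $b_j$,
$$
\rho\big(\overline B(z_j,r)\big)\ge b_jr^q\qquad(0<r\le1).
$$

**Lemma S3.** *There are countably many admissible sequences, each equipped with slow numbers $\theta_j$, with the following property. For every $p\ne0$, one of these sequences satisfies $|p(\xi_j)v_j|\ge\theta_j$ for all large $j$.*

*Proof.* Let $P_k$ be the space of rows of degree at most $k$, and fix $p\in P_k\setminus\{0\}$. Put
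$$
S_n=\{n\le|\xi|\le n+1,\ |v|\le1\},\qquad I_n=\int_{S_n}|p(\xi)v|^2d\rho.
$$
Eq. (2) implies $I_n\ge e^{-o(n)}$ along a subsequence. The compact set
$$
E_n=\{z\in S_n:|p(\xi)v|^2\ge I_n/(2\rho(\mathbb R^q))\}
$$
carries at least half of $I_n$, so $\rho(E_n)\ge cn^{-2k}I_n$.

Among the $O(n^d)$ closed unit lattice cubes meeting $S_n$, choose one with the largest share of $\rho|_{E_n}$. Then repeatedly choose the heaviest of the $2^q$ dyadic subcubes. The cubes shrink to a point of $E_n$. The ball of radius $r\le1$ about this point contains a chosen cube of side at least $r/(2\sqrt q)$, so it has measure at least $cn^{-d-2k}I_nr^q$. These points form an admissible sequence along which $|p(\xi_j)v_j|$ is slow.

Next let $\ell_j(p')=p'(\xi_j)v_j$, and start with $W=P_k$. As long as $p\in W$, the norms $M_j=\|\ell_j|_W\|$ are slow. Pass to a subsequence along which $\ell_j|_W/M_j$ converges to some $\ell\ne0$. Every $p'\in W\setminus\ker\ell$ then satisfies $|\ell_j(p')|\ge M_j/\lambda_j$ eventually. Replace $W$ by $\ker\ell$ and repeat.

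After at most $\dim P_k$ steps, $p\notin W$. Let $\theta_j$ be the minimum of the numbers $M_j/\lambda_j$ over these steps. The resulting sequence works for every element of the open neighborhood $P_k\setminus W$ of $p$. Countably many such neighborhoods cover $P_k\setminus\{0\}$. Taking the union over $k$ completes the proof. ∎

**C. A lacunary series.** We construct $h_1,h_2,\dots$ in stages, using each sequence from Lemma S3 at infinitely many stages. Set $\delta_0=1$.

At stage $n$, the sum $g_n=\sum_{j<n}h_j$ is a combination of functions of the form (5). It is therefore entire, and each of its derivatives is bounded on $|\operatorname{Im}x|\le1$. Choose $w_n\in(0,1/n]$ such that
$$
|\partial^\alpha g_n(x+\eta)-\partial^\alpha g_n(x)|\le1/n\qquad(x\in\mathbb R^d,\ \eta\in\mathbb C^d,\ |\eta|\le w_n,\ |\alpha|\le n). \tag{6}
$$
Choose a term of the sequence assigned to this stage, and relabel its data as $z_n=(\xi_n,v_n)$, $\lambda_n$, $b_n$, $\theta_n$. Choose it together with an integer $K_n\ge1$ so that $\lambda_n\ge n$ and
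$$
2^{-K_n}\le(2\lambda_n)^{-n}\min\{\theta_n,b_n,\delta_{n-1}\},\qquad \frac{4\pi K_n}{\lambda_nw_n}\le4^{-q-1}. \tag{7}
$$
This is possible by slowness. With $n$ fixed, the least integer satisfying the first inequality is $o(\lambda)$ along the sequence, so any sufficiently late term also satisfies the second. Define
$$
r_n=4^{-K_n},\qquad a_n=r_n^q,\qquad \delta_n=a_nr_n,\qquad h_n=a_nh_{\overline B(z_n,r_n)}.
$$
Eqs. (5) and (7) give
$$
\|h_n\|_{H_\gamma}\le(a_n/b_n)^{1/2}\le2^{-n/2},\qquad a_n\lambda_n^n\le2^{-n}\delta_{n-1}. \tag{8}
$$
In particular, $\delta_n$ decreases. Since $|\partial^\alpha h_n|\le a_n(\lambda_n+1)^{|\alpha|}$, the series $h=\sum_nh_n$ converges both in $H_\gamma$ and uniformly with all derivatives.

**D. The series is free.** Suppose $h$ has a relation. Lemma S2 provides an operator $R$ on some $J^k$ and a point $x_0$ such that $R(h)=0$ near $x_0$ and $\partial_yR(j^kh(x_0))\ne0$. Define the nonzero row $p$ by
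$$
p_l(\xi)=\sum_{|\alpha|\le k}\frac{\partial R}{\partial y_{l,\alpha}}\big(j^kh(x_0)\big)(i\xi)^\alpha.
$$
By Lemma S3 and the construction,
$$
|p(\xi_n)v_n|\ge\theta_n\quad\text{for infinitely many }n. \tag{9}
$$

Below, $n\ge2k$ is large and constants do not depend on $n$. For $\phi\in\mathbb R$, put
$$
Y_n(\phi)=\Big(0,\big(\operatorname{Re}[(i\xi_n)^\alpha v_ne^{i\phi}]\big)_{|\alpha|\le k}\Big)\in J^k.
$$
For $|x-x_0|\le1$, replacing the average in $h_n$ by the value at $z_n$ changes its $k$-jet by $O(a_nr_n\lambda_n^k)$. By Eq. (8), the tail $\sum_{j>n}h_j$ is $O(\delta_n)$ in $C^k$. Consequently,
$$
j^kh(x)=j^kg_n(x)+a_nY_n(x\cdot\xi_n)+O(\delta_n\lambda_n^k). \tag{10}
$$

We now freeze the phase of the oscillating term. Let $\phi_n=x_0\cdot\xi_n$, fix $\sigma\in\{1/4,1/2\}$, and define
$$
G(t)=R\Big(j^kg_n(x_0+t\xi_n/\lambda_n)+a_nY_n(\phi_n+2\pi\sigma)\Big).
$$
By Eqs. (6) and (8), the argument of $R$ tends to $j^kh(x_0)$ uniformly for complex $|t|\le w_n$. Hence $G$ is holomorphic near this closed disc and bounded on it uniformly in $n$.

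Write $K=K_n$, and consider the nodes $t_j=2\pi(j+\sigma)/\lambda_n$ for $0\le j<K$. They lie in $[0,w_n/2]$ by Eq. (7). At these nodes the frozen phase equals the true phase modulo $2\pi$. Thus Eq. (10) and $R(h)=0$ give
$$
|G(t_j)|\le C\delta_n\lambda_n^k.
$$
The $j$th Lagrange basis polynomial for these nodes has, at $t=0$, modulus
$$
\frac{\prod_{l\ne j}(l+\sigma)}{j!\,(K-1-j)!}\le\binom K{j+1}.
$$
These moduli sum to at most $2^K$. With $\omega(t)=\prod_j(t-t_j)$, Hermite's formula and Eq. (7) bound the interpolation error at $0$ by
$$
\left|\frac1{2\pi i}\oint_{|t|=w_n}\frac{\omega(0)}{\omega(t)}\frac{G(t)}t\,dt\right|\le C\Big(\frac{4\pi K}{\lambda_nw_n}\Big)^K\le C\delta_n.
$$
It follows that
$$
|G(0)|\le C2^K\delta_n\lambda_n^k=Ca_n2^{-K}\lambda_n^k. \tag{11}
$$

On the other hand, Eq. (10) at $x_0$ and Taylor expansion of $R$ about $j^kh(x_0)$ yield
$$
G(0)=a_n\operatorname{Re}\big[p(\xi_n)v_ne^{i\phi_n}(e^{2\pi i\sigma}-1)\big]+O(\delta_n\lambda_n^k+a_n^2\lambda_n^{2k}).
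$$
The two values of $e^{2\pi i\sigma}-1$ are $i-1$ and $-2$, which are linearly independent over $\mathbb R$. Comparing with Eq. (11) for both values, and using $a_n,r_n\le2^{-K_n}$ and Eq. (7), we obtain
$$
|p(\xi_n)v_n|\le C2^{-K_n}\lambda_n^{2k}\le C2^{-n}\theta_n
$$
for all large $n$. This contradicts Eq. (9). Hence $h$ is free, and Theorem 2 follows. ∎

## 5. Prescribed dictionaries

**Proof of Theorem 3.** Suppose some pair is not degenerate. By the Hahn–Banach theorem, there are $\psi_1,\dots,\psi_N\in V^*$ such that the analytic function $\det[\psi_l(\mathcal D_j(u,f))]$ on $\mathcal M$ is nonzero at that pair. It vanishes at every degenerate pair. Since $\mathcal M$ is connected, Lemma S1(a) covers the degenerate pairs by countably many hypersurfaces of $\mathcal M$.

On each hypersurface, the projection to $F$ is Fredholm of index $-1$, so its derivative is nowhere surjective. Its image is thin by Lemma S1(b) and Gaussian null by Lemma S1(d). ∎

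**Proof of Proposition 1.** By countability, it suffices to treat $\mathcal D_1,\dots,\mathcal D_N$, all of order at most $k$. Write $\mathcal L_c=\sum_jc_j\mathcal D_j$. Since $\nu_{k+s}/\nu_s\to1$ and $\nu_s\to\infty$, we can fix $s$ with
$$
2N+m\nu_{k+s}-\nu_s<m\nu_s.
$$
For each component index $l$ and multi-index $\beta$, put $R_a=\partial_y^\beta(\mathcal L_a)_l$. Consider the triples $(a,c,z)\in\mathbb R^{2N}\times J^{k+s}$ at which the functions $D^\kappa R_a(z)$, $|\kappa|\le s$, vanish and have independent $y$-differentials. As in Eq. (4), they form a manifold of dimension less than $\dim J^s$. The images of these countably many manifolds under $(a,c,z)\mapsto\mathcal L_c^{(s)}(z)$ lie in a deterministic Lebesgue-null Borel set $T\subset J^s$.

Suppose $\mathcal L_c(u)=f$ and $\mathcal L_a(u)=0$ on a ball, for some $a\ne0$. Some component of $\mathcal L_a$ is then a relation for $u$, so Lemma S2 gives $j^sf(B')\subset T$ for some ball $B'$. We show that this has probability zero.

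The covariance of $(\partial^\alpha f(x))_{|\alpha|\le s}$ is nonsingular on a dense open set. Otherwise it would be singular and of constant rank on some ball, where it would have a smooth nonvanishing null vector after shrinking the ball. This vector defines a nonzero linear differential operator $A$ with $\operatorname{Var}(Af)=0$ there. Choose a test function $\varphi$ supported in the ball with $A^*\varphi\ne0$. Then $\int A^*\varphi\cdot f$ has variance zero, contrary to the hypothesis.

By Fubini's theorem, the fiber of $T$ over almost every $x$ is Lebesgue null. Hence there is a countable dense set of points $x$ with $\mathbb P(j^sf(x)\in T)=0$. Almost surely, $j^sf$ avoids $T$ at all these points, so it maps no ball into $T$. ∎
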